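# Optimal rates and optimal designs for estimating the covariance kernel of rough random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance kernel of a rough random curve is often smooth on either side of the diagonal. It can then be estimated from a common regular grid at the same rate as a mean function. We ask what becomes of this fact for random fields on $[0,1]^d$, $d\ge2$, where the diagonal has no sides. For kernels which are Hölder-smooth of order $\gamma$ in polar coordinates around the diagonal, we show that the minimax discretization error of every synchronous design in the supremum norm is determined by a fill distance of its pairs of sites. On a regular grid with $p$ sites this error is $p^{-\gamma/d}$ for $\gamma\le1$, stays at $p^{-1/d}$ for $1<\gamma<2$, and is $p^{-\gamma/(2d)}$ for $\gamma>2$. Positive semidefiniteness improves the exponent precisely when $\gamma<2$. For all $\gamma>1$ the grid is suboptimal by a power of $p$. We determine the best rate over all designs, including logarithmic factors, and attain it by an explicit coprime design. For $\gamma>2$ its discretization error is $p^{-2\gamma/(3d-1)}$. Uniformly drawn sites are optimal up to a logarithm. At the single value $\gamma=2$ our bounds match only up to a logarithmic factor.

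*Keywords.* Covariance kernel, functional data, optimal design, optimal rates of convergence, random fields, supremum norm

## 1 Introduction

Images, climate fields and data from sensor networks are functional data on a multivariate domain, and are typically recorded at the same sites in every replication. Their covariance kernel is needed for principal component analysis and for spatial prediction. Standard spatial models, such as the exponential kernel $\exp(-|x-y|)$, have non-differentiable sample paths, and their kernels are singular on the diagonal.

For curves such a singularity does no harm. Mohammadi and Panaretos (2024) observed that the kernel may still be smooth on the triangle $\{x\le y\}$, and proposed to smooth there only. For $n$ curves observed with noise at $p$ common, regularly spread points, Berger and Holzmann (2024) showed that smoothness of order $\gamma$ on the triangle leads to the minimax rate
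$$
p^{-\gamma}+\Big(\frac{\log(np)}{np}\Big)^{\gamma/(2\gamma+1)}+n^{-1/2}\tag{1}
$$
in the supremum norm. Their lower bound holds for every design, so equispaced points are optimal. Holzmann and Wilk (2026) carry (1) over to principal components. The same rate applies to the mean function, for which Berger, Hermann and Holzmann (2023) also treat grids in $[0,1]^d$. There the discretization error is $p^{-\gamma/d}$, with $p$ the total number of sites.

The restriction to a triangle has no direct counterpart for $d\ge2$. The diagonal then has codimension $d$ and does not separate the domain of the kernel, so derivative bounds which hold uniformly off the diagonal extend across it. This raises two questions. What replaces the triangle? And does a regular grid still give the rate of the mean function, or at least the best possible rate?

On multivariate domains, rates for covariance estimation are obtained by Wang, Wong and Zhang (2022), Caponera et al. (2022) and Terada and Yara (2026). These papers consider sites which vary between replications, and smoothness classes which do not single out the diagonal. Harbrecht et al. (2021) allow diagonal singularities of pseudodifferential type, but start from wavelet coefficients of the fields. In geostatistics it is well known that irregular designs with close pairs can help in estimating covariance *parameters* (Zhu and Stein, 2005; Diggle and Lophaven, 2006; Bachoc, 2014). Warrick and Myers (1987) proposed to place sites so that their differences populate given classes of distance and direction. We are not aware of minimax results on this design problem.

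In the present paper we replace the triangle by polar coordinates around the diagonal, which for $d=1$ gives back the triangle class. The second question then has a negative answer whenever $\gamma>1$. The minimax discretization error is $p^{-\kappa}$, with $\kappa$ as follows.

| | $\gamma\le1$ | $1<\gamma<2$ | $\gamma>2$ |
|---|---|---|---|
| mean function, grid (known) | $\gamma/d$ | $\gamma/d$ | $\gamma/d$ |
| covariance kernel, grid | $\gamma/d$ | $1/d$ | $\gamma/(2d)$ |
| covariance kernel, best design | $\gamma/d$ | $\dfrac{2\gamma}{d+1+(d-1)\gamma}$ | $\dfrac{2\gamma}{3d-1}$ |

The grid fails because its short lags point in too few directions. The main technical difficulty lies in the lower bound, where a perturbation must be hidden in a very thin set of lags without destroying positive semidefiniteness.

Section 2 introduces the model and the smoothness classes. Section 3 gives upper and lower bounds for arbitrary designs, and Section 4 treats grids, optimal designs and random designs. Section 5 concludes, and Section 6 contains the proofs.

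Finally, some notation. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $d$ and on the parameters $\gamma,L,\sigma$ below, and $a\simeq b$ if $a\lesssim b\lesssim a$. The letters $c,C$ denote positive constants of this kind. Further, $|\cdot|$ is the Euclidean norm, and $\hat f(\xi)=\int f(v)\exp(-\mathrm i\,\xi\cdot v)\,dv$ is the Fourier transform.

## 2 The model, smoothness classes and linear estimators

Let $d\ge2$, $I=[0,1]^d$ and $n\ge2$. For a design $\mathcal X=\{x_1,\dots,x_p\}\subset I$ we observe
$$
Y_{i,j}=\mu(x_j)+Z_i(x_j)+\epsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,p .
$$
The $Z_i$ are independent centered Gaussian fields with covariance kernel $\Gamma$. The errors $\epsilon_{i,j}\sim\mathcal N(0,\sigma_j^2)$ are independent of each other and of the fields, with $\sigma_j\le\sigma$ for a fixed $\sigma>0$. The mean $\mu$ is arbitrary.

The Hölder norm of order $\gamma>0$ is the sum of the supremum norms of the derivatives up to order $k=\lceil\gamma\rceil-1$ and of the $(\gamma-k)$-Hölder constants of the derivatives of order $k$. We define the *polar norm* $\|\Gamma\|_\gamma$ as the infimum of the Hölder norms of all functions $G$ on $I\times[0,\sqrt d]\times[-1,1]^d$ such that
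$$
\Gamma(x,x+r\theta)=G(x,r,\theta)\qquad\text{whenever } x,\,x+r\theta\in I,\ r\ge0,\ |\theta|=1 .
$$
Let $\mathcal C(\gamma,L)$ be the set of covariance kernels with $\|\Gamma\|_\gamma\le L$. For $d=1$ the directions $\theta=\pm1$ correspond to the two triangles, and up to the value of $L$ this would be the Gaussian class of Berger and Holzmann (2024). We study the minimax risk
$$
R_n(\mathcal X)=\inf_{\hat\Gamma}\ \sup_{\Gamma\in\mathcal C(\gamma,L),\ \mu,\ \sigma_j\le\sigma}\mathbb E\big[\|\hat\Gamma-\Gamma\|_\infty\big].
$$

**Example 1.** The polar norm is finite for every $\gamma$ for smooth kernels, for the exponential kernel and for all half-integer Matérn kernels. The same holds for the deformed kernels $\exp(-|\Psi(y)-\Psi(x)|)$ of Sampson and Guttorp (1992), with $\Psi$ a smooth diffeomorphism, because
$$
|\Psi(x+r\theta)-\Psi(x)|=r\,\Big|\int_0^1\nabla\Psi(x+sr\theta)\,\theta\,ds\Big|.
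$$
Sums and products of such kernels are covered as well. Neither stationarity nor isotropy is assumed.

Next we describe the resolution of a design. Set
$$
\bar\gamma=\min(\max(\gamma,1),2),\qquad D=d+1+(d-1)\bar\gamma,\qquad w_h(v)=\max\big(h^{\bar\gamma},\,h|v|/\sqrt d\big).
$$
Let $x,\,x+v\in[3h,1-3h]^d$ and $|v|\ge5h$. The *$h$-cell* with center $(x,v)$ is
$$
Q_h(x,v)=\big\{(x',v'):\ |x'-x|\le h,\ \ |(v'-v)_\parallel|\le h,\ \ |v'_\perp|\le w_h(v)\big\},
$$
where $\parallel$ and $\perp$ denote the components parallel and orthogonal to $v$. Note that $h^2\le w_h(v)\le h$. The lags in a cell form a needle which points at the origin, and the thinnest cells have volume of order $h^D$.

A cell $Q$ *contains the pair* $(j,k)$ if $(x_j,x_k-x_j)\in Q$. In that case $x_j$ is within $h$ of $x$, and $x_k$ is within $3h$ of $x+v$. Hence no site occurs in one cell both as a first and as a second member. We call $\mathcal X$ *$(h,M)$-resolving* if every $h$-cell contains $M$ pairs of which no two share a site. The *polar fill distance* of $\mathcal X$ is
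$$
h_\gamma(\mathcal X)=\sup\{h>0:\ \text{some $h$-cell contains no pair}\}.
$$

Let $z_{j,k}$ denote the entries of the empirical covariance matrix of the rows of $(Y_{i,j})$, normalized by $n-1$. For an $(h,M)$-resolving design, let $\bar z_Q$ be the average of $z_{j,k}$ over $M$ disjoint pairs in the cell $Q$. We consider linear estimators
$$
\hat\Gamma(x,y)=\sum_Q\lambda_Q(x,y)\,\bar z_Q ,\tag{2}
$$
with a bounded number of non-zero weights at each $(x,y)$. The weights are constructed by polynomial interpolation in Lemma 2. As in the univariate case, the estimator involves neither $\mu$ nor the diagonal entries $z_{j,j}$.

## 3 Optimal rates of convergence for arbitrary designs

### 3.1 Upper bounds

**Theorem 1.** *Let $\gamma>0$, $0<h\le1$ and $M\ge1$. If $\mathcal X$ is $(h,M)$-resolving, then*
$$
R_n(\mathcal X)\lesssim h^\gamma+\Big(\frac{\log(3/h)}{nM}\Big)^{1/2}+n^{-1/2},
$$
*and an estimator of the form (2) achieves this bound.*

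The proof is given in Section 6.1.

**Remark 1** (The width of a cell). Moving a lag $v$ sideways by $h|v|$ changes its direction by about $h$. This explains the second term in $w_h(v)$. The first term comes from positive semidefiniteness, which forces second differences of $\Gamma$ with step $w$ to be of order $w^{\min(\gamma,1)}$, even next to the diagonal (Lemma 1). For $\gamma<2$ and $w=h^{\bar\gamma}$ this order is $h^\gamma$.

### 3.2 Lower bounds

We abbreviate
$$
b_{n,p}=\Big(\frac{\log(np)}{np}\Big)^{\gamma/(2\gamma+d)},\qquad \tilde b_{n,p}=\Big(\frac{\log(np)}{np^2}\Big)^{\gamma/(2\gamma+D)} .
$$

**Theorem 2.** *Every design $\mathcal X$ with at most $p$ sites satisfies $h_\gamma(\mathcal X)\gtrsim p^{-2/D}$. If $\gamma\ne2$, then*
$$
R_n(\mathcal X)\gtrsim h_\gamma(\mathcal X)^\gamma+b_{n,p}+\tilde b_{n,p}+n^{-1/2}.
$$
*For $\gamma=2$ this holds with the right side divided by $\log(np)$.*

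The proof is given in Section 6.2. Applying Theorem 1 with $M=1$ and $h=\max(2h_\gamma(\mathcal X),n^{-1/(2\gamma)})$, we obtain the following description of all designs.

**Corollary 3.** *For $\gamma\neq2$ and every design $\mathcal X$,*
$$
h_\gamma(\mathcal X)^\gamma+n^{-1/2}\ \lesssim\ R_n(\mathcal X)\ \lesssim\ h_\gamma(\mathcal X)^\gamma+(\log n/n)^{1/2}.
$$

## 4 Regular grids and optimal designs

### 4.1 Regular grids

**Theorem 4.** *Let $\gamma\ne2$ and $p=m^d$. For the grid $\mathcal X=\{(j-1/2)/m:\ j=1,\dots,m\}^d$ we have*
$$
R_n(\mathcal X)\simeq p^{-\gamma/(d\bar\gamma)}+b_{n,p}+n^{-1/2}.
$$

**Remark 2** (The role of positive semidefiniteness). For every $\gamma>0$ there is a symmetric function of polar norm at most $L$ which vanishes at all pairs of grid points and has supremum norm of order $p^{-\gamma/(2d)}$. Indeed, take the empty cell of Section 6.3 with $\bar\gamma$ replaced by $2$, and on it a multiple of the function $\Delta$ from Lemma 4 with amplitude $h^\gamma$. The norm bound for $\Delta$ only uses $\max(h^2,h|v|/\sqrt d)\le w\le h$. For $\gamma<2$ Theorem 4 gives a strictly better exponent, which is therefore due to positive semidefiniteness.

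### 4.2 Optimal designs

Our construction borrows the coprime sampling idea of Vaidyanathan and Pal (2011). Given $h\in(0,1]$ and $M\in\mathbb N$, set
$$
m=\lceil2\sqrt d/h\rceil,\quad J=\lceil M^{1/(2d-2)}\rceil,\quad q=\max\big(J,\lceil h^{(1-\bar\gamma)/2}\rceil\big),\quad \eta=\frac1{mq(q+1)},
$$
$$
S=\{k\eta:\ k\in\mathbb Z,\ \ k\bmod q<J\ \text{ or }\ k\bmod(q+1)<J\}.
$$
The *coprime design* $\mathcal X_{h,M}$ consists of the points of $I$ with one coordinate in $m^{-1}\mathbb Z$ and all other coordinates in $S$. For $d=2$ and $M=1$ the sites lie on the lines of a coarse grid. Each line carries two equispaced scales of slightly different mesh, like a vernier.

**Theorem 5.** *Let $\gamma\ne2$. Then*
$$
\inf_{\operatorname{card}\mathcal X\le p}R_n(\mathcal X)\simeq p^{-2\gamma/D}+b_{n,p}+\tilde b_{n,p}+n^{-1/2},
$$
*and this order is attained by a coprime design.*

For $\gamma=2$ the upper bounds in Theorems 4 and 5 remain true, and the lower bounds hold after division by $\log(np)$.

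**Remark 3** (Comments on the rates). Putting $d=1$ in either theorem formally gives (1). For $\gamma\le1$ we have $D=2d$, the term $\tilde b_{n,p}$ is a weighted geometric mean of $p^{-\gamma/d}$ and $b_{n,p}$, and the grid is optimal.

For $\gamma>1$ we have $2d<D<2d\bar\gamma$. The grid then loses a power of $p$, and no design attains the discretization error of the mean function. Moreover, $b_{n,p}$ can be dropped from both theorems. To see this, note that $h=\max(p^{-2/D},n^{-1/(2\gamma)})$ satisfies $np\ge h^{-2\gamma-D/2}$, which gives $b_{n,p}\lesssim h^\gamma$. For optimal designs the transition from sparse to dense sampling is therefore governed by $\tilde b_{n,p}$. This is the regression rate for $np^2$ observations in dimension $D$, which exceeds the number $2d$ of arguments of $\Gamma$. In (1), by contrast, the effective dimension is half the number of arguments.

For $\gamma>2$, the grid gives the rate $n^{-1/2}$ if and only if $p\gtrsim n^{d/\gamma}$. The best design does so if and only if $p\gtrsim n^{(3d-1)/(4\gamma)}\sqrt{\log n}$.

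### 4.3 Random designs

A nearly optimal design can be chosen without knowing $\gamma$ or $n$.

**Theorem 6.** *Let $\gamma>1$. Draw $x_1,\dots,x_p$ independently and uniformly from $I$, and use these sites for all $n$ fields. For sufficiently large $p$, with probability at least $1-1/p$, we have for all $n\ge2$ that*
$$
R_n(\mathcal X)\lesssim(\log p/p^2)^{\gamma/D}+n^{-1/2}.
$$

Theorems 4 to 6 are proved in Section 6.3.

## 5 Conclusions and discussion

For curves, a design which resolves locations also resolves the covariance kernel. For rough fields it must in addition provide short lags in many directions near every location, and the polar fill distance measures exactly this. Our results thus give a minimax justification for the geostatistical practice of including close pairs. They also quantify how many directions these pairs must cover.

We do not know whether the logarithmic loss at $\gamma=2$ can be removed. We have also assumed Gaussian data and known $\gamma$. Adaptive estimators, and diagonal singularities of fractional order, would be natural next steps.

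## 6 Proofs

### 6.1 Proof of Theorem 1

Let $\Gamma\in\mathcal C(\gamma,L)$, and let $G$ be a representative with Hölder norm at most $2L$. Put $\beta=\min(\gamma,1)$ and $K=\lceil\gamma\rceil+1$. The regularity of $G$ in $r$ gives
$$
\mathbb E\big[(Z(x)-Z(y))^2\big]\le|\Gamma(x,x)-\Gamma(x,y)|+|\Gamma(y,y)-\Gamma(y,x)|\lesssim|x-y|^\beta.\tag{3}
$$

**Lemma 1.** *If $e$ is parallel to a coordinate axis and $x,\,y\pm e\in I$, then*
$$
|\Gamma(x,y+e)-2\Gamma(x,y)+\Gamma(x,y-e)|\lesssim|e|^\beta .
$$

*Proof.* Since $|e|\le1/2$, we may assume $x+e\in I$, replacing $e$ by $-e$ if necessary. By (3) and the Cauchy–Schwarz inequality, the covariance of $Z(x+e)-Z(x)$ and $Z(y+e)-Z(y)$ satisfies
$$
|\Gamma(x+e,y+e)-\Gamma(x+e,y)-\Gamma(x,y+e)+\Gamma(x,y)|\lesssim|e|^\beta .
$$
A common shift of both arguments changes only the first variable of $G$. Hence, up to errors of order $|e|^\beta$, we may replace $\Gamma(x+e,y+e)$ by $\Gamma(x,y)$ and $\Gamma(x+e,y)$ by $\Gamma(x,y-e)$. ∎

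The next lemma adapts local polynomial reproduction for scattered data (Wendland, 2005) to our cells. We use the theorem of Whitney (1957): a continuous function on an interval whose $K$-th differences are bounded by $\varepsilon$ is uniformly within $C_K\varepsilon$ of a polynomial of degree less than $K$.

**Lemma 2.** *There is a constant $h_0>0$ with the following property. Let $h\le h_0$, and let a probability measure $\nu_Q$ be given on each $h$-cell $Q$. Then for all $x,y\in I$ there are weights $\lambda_Q$, at most $K^{2d+1}$ of them non-zero, such that $\sum_Q|\lambda_Q|\lesssim1$ and, for all $\Gamma\in\mathcal C(\gamma,L)$,*
$$
\Big|\Gamma(x,y)-\sum_Q\lambda_Q\int\Gamma(x',x'+v')\,d\nu_Q(x',v')\Big|\lesssim h^\gamma .
$$

*Proof.* We choose a large constant $B$, then a constant $A$ which is large compared with $B$, and finally $h_0=1/(4AK)$.

*Step 1: interior pairs.* Suppose that $x,y\in[Ah,1-Ah]^d$ and that $v=y-x$ satisfies $|v|\ge Ah$. After permuting and reflecting coordinates, $v=t(1,u)$ with $t\ge|v|/\sqrt d$ and $|u|_\infty\le1$. Put $w=w_h(v)$ and
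$$
\mathcal B=\{(x',t',u'):\ |x'-x|_\infty\le Bh,\ \ |t'-t|\le Bh,\ \ |u'-u|_\infty\le Bw/t\}.
$$
On $\mathcal B$ we have $t/2\le t'\le2t$ and $|u'|_\infty\le2$, and $v'=t'(1,u')$ satisfies $|v'-v|_\infty\le3Bh$. Thus each $(x',v')$ is the center of an $h$-cell, and $w_h(v')\le2w$.

The function $F(x',t',u')=\Gamma(x',x'+t'(1,u'))$ is the composition of $G$ with a smooth map with bounded derivatives. Its Hölder norm on $\mathcal B$ is therefore bounded. We claim that its $K$-th differences within $\mathcal B$ along each of the $2d$ axes are $O(h^\gamma)$.

This is clear for $x'$ and $t'$. It is also clear for $u'$ if $\bar\gamma=2$ or $w=h|v|/\sqrt d$, since then $w/t\lesssim h$. In the remaining case $\gamma<2$ and $w=h^{\bar\gamma}$. Changing one coordinate of $u'$ moves the second argument of $\Gamma$ affinely along a coordinate axis, by at most $4Bw$. By Lemma 1 the second differences, and hence the $K$-th differences, are of order $w^\beta=h^\gamma$.

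Rescale $\mathcal B$ to $[-1,1]^{2d}$. Let $\Pi_l$ be Lagrange interpolation in the $l$-th variable at $K$ equispaced nodes in $[-1/2,1/2]$. These operators are bounded, so Whitney's theorem gives $\|F-\Pi_lF\|_\infty\lesssim h^\gamma$. By telescoping,
$$
\|F-\Pi_1\cdots\Pi_{2d}F\|_\infty\lesssim h^\gamma.\tag{4}
$$

For each of the $K^{2d}$ nodes $z$ of the product grid, let $Q_z$ be the cell centered at the corresponding point $(x',v')$. A lag $t''(1,u'')$ in $Q_z$ has the form $(1+s)v'+\zeta$ with $|sv'|\le h$ and $|\zeta|\le\min(h,2w)$. Hence $|t''-t'|\le2h$ and
$$
|u''-u'|_\infty=\frac{|(\zeta_2,\dots,\zeta_d)-\zeta_1u'|_\infty}{t''}\le\frac{24w}{t}.
$$
In the rescaled coordinates, $Q_z$ therefore lies within distance $24/B$ of $z$ in the maximum norm.

Let $(\ell_z)$ be the Lagrange basis of the product grid. The matrix $(\int\ell_{z'}\,d\nu_{Q_z})_{z,z'}$ differs from the identity by $O(1/B)$, with a constant depending only on $d$ and $K$. For large $B$ it has a bounded inverse. So there are bounded weights $\lambda_z$ with $\sum_z\lambda_z\int P\,d\nu_{Q_z}=P(0)$ for all polynomials $P$ of degree less than $K$ in each variable. Together with (4) this proves the assertion for interior pairs.

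*Step 2: the diagonal and the boundary.* Write $y=x+r\theta$, with an arbitrary unit vector $\theta$ if $x=y$. Let $o$ be the midpoint of $I$, and for $\tau\in[0,1]$ set
$$
x_\tau=(1-\tau)x+\tau(o-\theta/4),\qquad y_\tau=(1-\tau)y+\tau(o+\theta/4).
$$
Then $x_\tau,y_\tau\in[\tau/4,1-\tau/4]^d$ and $y_\tau-x_\tau=((1-\tau)r+\tau/2)\,\theta$. Thus $g(\tau)=\Gamma(x_\tau,y_\tau)$ is the restriction of $G$ to a line segment, and
$$
g(0)=\sum_{l=1}^K(-1)^{l+1}\binom Kl\,g(4Ahl)+O(h^\gamma).
$$
Step 1 applies to each term of the sum. ∎

*Proof of Theorem 1.* The zero estimator has risk at most $L$. We may therefore assume that $h\le h_0$ and $\log(3/h)\le nM$.

Let $\nu_Q$ be the uniform distribution on $M$ disjoint pairs in $Q$. By (3), $\Gamma$ is Hölder continuous of order $\beta/2$ on $I^2$. Choose a net of mesh $h^{2\gamma/\beta}$ in $I^2$, and use in (2) the weights of Lemma 2 at the nearest point of the net. In total at most $h^{-C}$ cells are used. Since $z_{j,k}$ is unbiased for $j\ne k$,
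$$
\|\hat\Gamma-\Gamma\|_\infty\lesssim h^\gamma+\max_Q\big|\bar z_Q-\mathbb E[\bar z_Q]\big|,
$$
where the maximum runs over these cells.

The rows of the data are i.i.d. Gaussian. Hence $(z_{j,k})$ has the law of $(n_0^{-1}\sum_{i\le n_0}Y_{i,j}Y_{i,k})$ under $\mu=0$, where $n_0=n-1$. In this representation $\bar z_Q-\mathbb E[\bar z_Q]=A_{1,Q}+A_{2,Q}+A_{3,Q}$. The three terms are the averages, over $i\le n_0$ and the $M$ pairs, of
$$
Z_i(x_j)Z_i(x_k)-\Gamma(x_j,x_k),\qquad Z_i(x_j)\epsilon_{i,k}+Z_i(x_k)\epsilon_{i,j},\qquad\epsilon_{i,j}\epsilon_{i,k}.
$$

Let $U(x,y)=n_0^{-1/2}\sum_i(Z_i(x)Z_i(y)-\Gamma(x,y))$. By (3), its increments have $L_2$ norm of order $(|x-x'|+|y-y'|)^{\beta/2}$. They lie in the second Wiener chaos, on which all $L_q$ norms are equivalent. The Kolmogorov–Chentsov moment bound gives $\mathbb E\|U\|_\infty\lesssim1$, and so $\mathbb E\max_Q|A_{1,Q}|\lesssim n^{-1/2}$.

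The $2M$ sites used in a cell are distinct. Given the fields, $A_{2,Q}$ is therefore centered Gaussian with variance at most $2\sigma^2(L+\|U\|_\infty)/(n_0M)$. For the same reason, $A_{3,Q}$ is an average of $n_0M$ independent centered sub-exponential variables. The Gaussian maximal inequality and Bernstein's inequality yield
$$
\mathbb E\max_Q\big(|A_{2,Q}|+|A_{3,Q}|\big)\lesssim\Big(\frac{\log(3/h)}{nM}\Big)^{1/2}+\frac{\log(3/h)}{nM}.
$$
The last term is at most the preceding one. ∎

### 6.2 Proof of Theorem 2

Set $a_h=h^\gamma$ for $\gamma\ne2$, and $a_h=h^2/\log(3/h)$ for $\gamma=2$. We identify a function $\Phi$ on $\mathbb R^d$ with the kernel $\Phi(y-x)$.

We repeatedly use the following observation. Let $\alpha\le1$, and suppose that on $\{1/2\le|\theta|\le2\}$ the derivatives of order $k$ of a representative $G$ are $O(\alpha^{-k})$ for $0\le k\le\lceil\gamma\rceil$. Then the polar norm is $O(\alpha^{-\gamma})$. This follows by multiplying with a cut-off in $|\theta|$ and interpolating between the two highest derivatives.

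Fix a direction, to which the subscripts $\parallel$ and $\perp$ refer. For $0<h\le1$ and $h^{\bar\gamma}\le w\le h$ put
$$
\omega(\xi)=1+h|\xi_\parallel|+w|\xi_\perp| .
$$
The key step is to find a kernel of bounded polar norm whose spectrum dominates that of a needle of length $h$, width $w$ and height $a_h$.

**Lemma 3.** *There is a continuous, integrable, stationary covariance kernel $\Phi$ with*
$$
\|\Phi\|_\gamma\lesssim1\qquad\text{and}\qquad\hat\Phi(\xi)\gtrsim a_h\,h\,w^{d-1}\,\omega(\xi)^{-d-1},\quad\xi\in\mathbb R^d.
$$

*Proof.* The Fourier transform of $\exp(-|v|)$ is a positive multiple of $(1+|\xi|^2)^{-(d+1)/2}$. If $\gamma\le1$, then $w=h$, and we take $\Phi(v)=h^\gamma\exp(-|v|/h)$.

Now let $\gamma>1$ and $\delta=w/h\in[h,1]$. Choose a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. For $s>0$ define
$$
\ell_s=\big(\delta^2/s^2+1/s\big)^{-1/2},\qquad P_s(t)=\chi(s/|t|)\exp(-t^2/\ell_s^2),\quad P_s(0)=0,
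$$
and set
$$
H(v)=\int_0^\infty P_s(v_\parallel)\exp(-|v_\perp|^2/s^2)\,ds .
$$

*The polar norm of $H$.* The substitution $s=\alpha|v_\parallel|$ gives
$$
H(r\theta)=\int_0^1\chi(\alpha)\exp(-\delta^2/\alpha^2)\,\alpha\,g_\alpha(r,\theta)\,d\alpha,\tag{5}
$$
where
$$
g_\alpha(r,\theta)=\frac{r|\theta_\parallel|}\alpha\exp\Big(-\frac{r|\theta_\parallel|}\alpha-\frac{|\theta_\perp|^2}{\alpha^2\theta_\parallel^2}\Big).
$$
Let $1/2\le|\theta|\le2$. Where $|\theta_\parallel|\ge1/4$, the function $g_\alpha$ is a fixed function with bounded derivatives, evaluated at $\alpha^{-1}(r|\theta_\parallel|,\theta_\perp/\theta_\parallel)$. Its $k$-th derivatives there are $O(\alpha^{-k})$. Elsewhere $|\theta_\perp|\ge1/4$, and every derivative is at most a multiple of a power of $(\alpha|\theta_\parallel|)^{-1}$ times $\exp(-(4\alpha\theta_\parallel)^{-2})$. Such terms are bounded and vanish as $\theta_\parallel\to0$. Therefore
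$$
\|H\|_\gamma\lesssim\int_0^1\exp(-\delta^2/\alpha^2)\,\alpha^{1-\gamma}\,d\alpha\lesssim
\begin{cases}1,&\gamma<2,\\ \log(3/\delta),&\gamma=2,\\ \delta^{2-\gamma},&\gamma>2.\end{cases}
$$
Since $w=\delta h\ge h^{\bar\gamma}$ and $\delta\ge h$, in all three cases
$$
a_h/w\le1\qquad\text{and}\qquad(a_h/w)\,\|H\|_\gamma\lesssim1.\tag{6}
$$

*The Fourier transform of $H$.* The function $H$ is even and continuous. By (5) we have $0\le H(v)\le|v_\parallel|\exp(-|v_\parallel|-|v_\perp|^2/v_\parallel^2)$, so $\|H\|_{L_1}\lesssim1$. By Fubini's theorem,
$$
\hat H(\xi)=\pi^{(d-1)/2}\int_0^\infty s^{d-1}\exp(-s^2|\xi_\perp|^2/4)\,\hat P_s(\xi_\parallel)\,ds.\tag{7}
$$
We claim that
$$
\hat H(\xi)\ge c\,h\,w^d\,\omega(\xi)^{-d-1}-C(1+|\xi|)^{-d-1}.\tag{8}
$$

First suppose that $|\xi|\le1$ or $|\xi_\parallel|\ge|\xi_\perp|$. Then $\omega(\xi)\gtrsim h(1+|\xi|)$, so it suffices to show that $|\hat H(\xi)|\lesssim(1+|\xi|)^{-d-1}$. For $|\xi|\le1$ this follows from the $L_1$ bound. For $|\xi|>1$, note that both factors of $P_s$ are dilates of fixed functions $f$ for which $t^kf^{(k)}(t)$ is bounded for each $k$. Hence $|P_s^{(k)}(t)|\le C_k|t|^{-k}\mathbf 1\{|t|\ge s\}$. Integration by parts gives $|\hat P_s(\xi_\parallel)|\le 2C_k\,s\,(s|\xi_\parallel|)^{-k}$ for $k\ge2$. Since $d\ge2$,
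$$
|\hat H(\xi)|\lesssim\int_0^\infty s^d\min\big((s|\xi_\parallel|)^{-2},(s|\xi_\parallel|)^{-d-2}\big)\,ds\lesssim|\xi|^{-d-1}.
$$

Next suppose that $|\xi|>1$ and $|\xi_\perp|>|\xi_\parallel|$. The cut-off in $P_s$ acts only on $|t|\le2s$, so
$$
\hat P_s(\xi_\parallel)\ge\sqrt\pi\,\ell_s\exp(-\ell_s^2\xi_\parallel^2/4)-4s .
$$
The term $4s$ contributes $O(|\xi_\perp|^{-d-1})$ to (7). The first term is positive, and we keep it only for $s\le s_0=w/\omega(\xi)$. Since $s_0\le w\le\delta^2$, for these $s$ we have $s/(\sqrt2\,\delta)\le\ell_s\le s/\delta$. It follows that $\ell_s|\xi_\parallel|\le1$ and $s|\xi_\perp|\le1$. The first term thus contributes at least
$$
c\,s_0^{d+1}/\delta=c\,h\,w^d\,\omega(\xi)^{-d-1}.
$$
This proves (8).

Finally, take $\Phi(v)=(a_h/w)\big(H(v)+C'\exp(-|v|)\big)$ with a large constant $C'$. The two bounds follow from (6) and (8). As $\Phi$ is continuous and integrable with $\hat\Phi\ge0$, it is a covariance kernel. ∎

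For $\gamma\ge3$ one may simply take $\Phi(v)=\exp(-|v|)$, because $\omega(\xi)\ge w(1+|\xi|)$ and $h^{\gamma+1}\le w^2$. The lower bound $h_\gamma(\mathcal X)^\gamma$ then already arises from small perturbations of a multiple of the exponential kernel.

**Lemma 4.** *For every cell $Q=Q_h(x_0,v_0)$ there are $\Gamma_0,\Gamma_Q\in\mathcal C(\gamma,L)$ with the following properties.*

1. *$\Gamma_0$ does not depend on $x_0$.*
2. *$\|\Gamma_Q-\Gamma_0\|_\infty\simeq a_h$.*
3. *$\Gamma_Q(x,y)=\Gamma_0(x,y)$ unless $(x,y-x)\in Q$ or $(y,x-y)\in Q$.*

*Proof.* Take $\Phi$ from Lemma 3, for the direction of $v_0$ and $w=w_h(v_0)$. Let $\phi:\mathbb R^d\to[0,1]$ be smooth and supported in the unit ball, with $\phi(0)=1$. Put
$$
f(x)=\phi\Big(\frac{x-x_0}h\Big),\qquad g(v)=\phi\Big(\frac{v_\parallel-|v_0|}h,\frac{v_\perp}w\Big),
$$
$$
\Delta(x,y)=a_h\big(f(x)g(y-x)+f(y)g(x-y)\big).
$$
Then $a_h\le\|\Delta\|_\infty\le2a_h$, and $\Delta$ has the support required in property 3.

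Let $1/2\le|\theta|\le2$. On the support of $g(\pm r\theta)$ we have $h\lesssim r\simeq|v_0|\lesssim w/h$ and $|\theta_\perp|\le w/r$. There the map $(r,\theta)\mapsto(r\theta_\parallel/h,\,r\theta_\perp/w)$ has first derivatives $O(h^{-1})$. Its second derivatives are $O(w^{-1})=O(h^{-2})$, and its higher derivatives vanish. By the chain rule, the $k$-th derivatives of $f(x)g(r\theta)+f(x+r\theta)g(-r\theta)$ are $O(h^{-k})$. Hence $\|\Delta\|_\gamma\lesssim1$.

Now take finitely many points $y_j$ and real numbers $c_j$, and let $T(\xi)=\sum_jc_j\exp(\mathrm i\,\xi\cdot y_j)$. By Fourier inversion,
$$
\begin{aligned}
\Big|\sum_{j,k}c_jc_k\Delta(y_j,y_k)\Big|
&\lesssim a_h\iint|\hat f(\zeta)|\,|\hat g(\xi)|\,|T(\xi)|\,|T(\xi-\zeta)|\,d\zeta\,d\xi\\
&\le a_h\int|T(\xi)|^2\int|\hat f(\zeta)|\,\big(|\hat g(\xi)|+|\hat g(\xi+\zeta)|\big)\,d\zeta\,d\xi .
\end{aligned}
$$
We have $|\hat g|\lesssim hw^{d-1}\omega^{-d-1}$ and $\omega(\xi)\le\omega(\xi+\zeta)(1+2h|\zeta|)$. Moreover, $\int|\hat f(\zeta)|(1+2h|\zeta|)^{d+1}d\zeta\lesssim1$. Lemma 3 therefore gives
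$$
\Big|\sum_{j,k}c_jc_k\Delta(y_j,y_k)\Big|\lesssim\int|T|^2\,\hat\Phi=(2\pi)^d\sum_{j,k}c_jc_k\Phi(y_k-y_j).
$$
So $\Phi+c\Delta$ is positive semidefinite for a small constant $c$. Take $\Gamma_0=c'\Phi$ and $\Gamma_Q=c'(\Phi+c\Delta)$, with $c'$ so small that both polar norms are at most $L$. ∎

**Lemma 5.** *Let $\mathcal X$ have at most $p$ sites, and let $h\le c$. There are $N\gtrsim h^{-d}$ disjoint open cubes of side $20h$ in $I$, with centers $z_1,\dots,z_N$, and a lag $v$ with $|v|=5h$, such that*

1. *each cube contains $O(ph^d)$ sites,*
2. *the cells $Q_h(z_l,v)$, $l=1,\dots,N$, contain $O(p^2h^D)$ pairs on average.*

*Proof.* Pack a number of order $h^{-d}$ of such cubes into $I$, and keep the half containing the fewest sites. For $|v|=5h$, both members of a pair in $Q_h(z_l,v)$ lie in the $l$-th cube. Since $w_h(v)\le5h^{\bar\gamma}$, their lag forms an angle of at most $2h^{\bar\gamma-1}$ with $v$.

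Choose $\gtrsim h^{-(d-1)(\bar\gamma-1)}$ directions with mutual angles larger than $4h^{\bar\gamma-1}$. Each of the $O(p^2h^{2d})$ pairs in a cube is counted for at most one of them. Averaging over the directions proves the claim, because $2d+(d-1)(\bar\gamma-1)=D$. ∎

*Proof of Theorem 2.* For $h=cp^{-2/D}$ with small $c$, the average in Lemma 5 is less than one. Some cell is then empty, so $h_\gamma(\mathcal X)\gtrsim p^{-2/D}$. From now on let $\mu=0$ and $\sigma_j=\sigma$.

*The term $h_\gamma(\mathcal X)^\gamma$.* If an $h$-cell $Q$ contains no pair, then $\Gamma_0$ and $\Gamma_Q$ agree on $\mathcal X^2$ and give the same law of the data. Hence $R_n(\mathcal X)\gtrsim a_h$. Now let $h$ approach $h_\gamma(\mathcal X)$ through values for which an empty cell exists.

For the next two terms we use Tsybakov (2009, Theorem 2.5). Suppose that $N+1\ge3$ hypotheses have mutual distances at least $a$, and that their laws satisfy $N^{-1}\sum_{l=1}^N\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le(\log N)/10$. Then the minimax risk is at least a universal multiple of $a$.

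*The term $\tilde b_{n,p}$.* Let $h=c\,(\log(np)/(np^2))^{1/(2\gamma+D)}$, and apply Lemma 4 to the cells of Lemma 5. They share the kernel $\Gamma_0$, and the perturbations have disjoint supports. The mutual distances are therefore of order $a_h$.

Let $\Sigma_l$ be the covariance matrix of one row under the $l$-th hypothesis, and $E_l=\Sigma_l-\Sigma_0$. All eigenvalues of the $\Sigma_l$ are at least $\sigma^2$. Bounding the divergence by its symmetrization gives
$$
\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le\frac n2\operatorname{tr}\big(\Sigma_0^{-1}E_l\Sigma_l^{-1}E_l\big)\le\frac{n\,\|E_l\|_F^2}{2\sigma^4}.
$$
By Lemma 5, the average of the right side is at most of order $np^2h^{2\gamma+D}=c^{2\gamma+D}\log(np)$. On the other hand $\log N\gtrsim\log(np)$, uniformly for small $c$. Choosing $c$ small yields $R_n(\mathcal X)\gtrsim a_h$.

In both steps so far, $a_h=h^\gamma$ for $\gamma\ne2$, and $a_h\gtrsim h^2/\log(np)$ for $\gamma=2$.

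*The term $b_{n,p}$.* Here we use the rank-one hypotheses of Berger and Holzmann (2024). Let $h=c\,(\log(np)/(np))^{1/(2\gamma+d)}$ and take the centers $z_l$ from Lemma 5. Put $g_0=0$ and $g_l=h^\gamma\phi((\cdot-z_l)/h)$. Under the $l$-th hypothesis let $Z_i=c'W_i(1+g_l)$, with independent standard normal $W_i$.

For small $c'$ the kernels lie in $\mathcal C(\gamma,L)$, and their mutual distances are of order $h^\gamma$. Revealing the $W_i$ can only increase the divergence, so
$$
\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\lesssim n\sum_jg_l(x_j)^2\lesssim nph^{2\gamma+d}.
$$
We conclude as before.

*The term $n^{-1/2}$.* Compare the constant kernels $c$ and $c(1+n^{-1/2})$. Their divergence is bounded even if the fields are observed exactly. The two-point bound (Tsybakov, 2009, Theorem 2.2) finishes the proof. ∎

### 6.3 Proofs for Section 4

Since $R_n(\mathcal X)\le L$, the upper bounds are trivial whenever the value of $h$ chosen below exceeds one.

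*Proof of Theorem 4.* For the lower bound let $h^{\bar\gamma}=c/m$, and consider the cell with center
$$
x=(1/4,\dots,1/4),\qquad v=\big(5h,\ 1/(2m),\ 0,\dots,0\big).
$$
For small $c$ we have $w_h(v)\le6h^{\bar\gamma}+h/(2m)<2/(5m)$. Every lag in the cell has the form $(1+s)v+\zeta$ with $|s|\le1/5$ and $|\zeta|\le w_h(v)$. Its second coordinate lies strictly between $0$ and $1/m$, so the cell is empty. Hence $h_\gamma(\mathcal X)\gtrsim m^{-1/\bar\gamma}$, and Theorem 2 applies.

Conversely, let $h^{\bar\gamma}\ge\sqrt d/m$. Then the lags of any cell $Q_h(x,v)$ include some $v'\in m^{-1}\mathbb Z^d$. At least $(mh/\sqrt d)^d$ sites $x'$ lie within distance $h$ of $x$, and the pairs of sites $(x',x'+v')$ are disjoint. So the grid is $(h,M)$-resolving with $M\gtrsim ph^d$. Apply Theorem 1 with $h=\max\big((\sqrt d/m)^{1/\bar\gamma},\,b_{n,p}^{1/\gamma}\big)$. ∎

*Proof of Theorem 5.* The lower bound is contained in Theorem 2. For the upper bound, note that $S\cap[0,1]$ has at most $4mqJ$ elements. Therefore
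$$
\operatorname{card}\mathcal X_{h,M}\lesssim h^{-d}(qJ)^{d-1}\lesssim Mh^{-d}+\big(Mh^{-D}\big)^{1/2}.\tag{9}
$$

We show that $\mathcal X_{h,M}$ is $(h,M)$-resolving. Consider a cell $Q_h(x,v)$, and assume by symmetry that $|v_1|=|v|_\infty$. Moving $v$ along its own direction by at most $\sqrt d/m\le h/2$ brings its first coordinate into $m^{-1}\mathbb Z$. Rounding the other coordinates to $\eta\mathbb Z$ moves it by at most $\sqrt d\,\eta\le h^{\bar\gamma}/2$. The resulting $v'$ is a lag of the cell.

Fix $x_1'\in m^{-1}\mathbb Z$ within $1/m$ of the first coordinate of $x$. For each coordinate $l\ge2$, consider the half-open interval of length $1/m$ which starts at the $l$-th coordinate of $x$. It contains $q(q+1)$ consecutive multiples $k\eta$. By the Chinese remainder theorem, exactly $J^2$ of them satisfy
$$
k\bmod q<J\qquad\text{and}\qquad(k+v_l'/\eta)\bmod(q+1)<J .
$$
Using these as the coordinates $x_l'$ gives $J^{2(d-1)}\ge M$ sites $x'$ within distance $h$ of $x$ for which $x'+v'$ is a site as well. The resulting pairs are disjoint, since they have a common lag.

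Finally, take
$$
h=C_1\max\big(p^{-2/D},\,b_{n,p}^{1/\gamma},\,\tilde b_{n,p}^{1/\gamma}\big),\qquad M=\Big\lceil\frac{\log(np)}{nh^{2\gamma}}\Big\rceil .
$$
Since $D\ge2d$, both $Mh^{-d}/p$ and $Mh^{-D}/p^2$ can be made arbitrarily small by choosing the constant $C_1$ large. By (9), the design then has at most $p$ sites. As $\log(3/h)\lesssim\log(np)$, Theorem 1 gives $R_n(\mathcal X_{h,M})\lesssim h^\gamma+n^{-1/2}$. ∎

*Proof of Theorem 6.* Let $h=A(\log p/p^2)^{1/D}$ with a large constant $A$, and $M=\lceil\log p\rceil$. By Theorem 1 it suffices to show that $\mathcal X$ is $(h,M)$-resolving with probability at least $1-1/p$. Since $D>2d$, the quantity $ph^d$ grows like a power of $p$, while $ph^{D-d}\to0$. The constants $c,C$ below do not depend on $A$.

Take a net of mesh $ch^2$ in the set of cell centers. This gives a family of at most $p^C$ sets $U\times(v+V)$ such that every cell contains one of them, and each of them lies in a cell. Here $U$ is a ball of radius $h/2$, and $V$ is the centered cylinder in direction $v$ with half-length $h/2$ and radius $h^{\bar\gamma}/2$. The volume of $V$ is of order $h^{D-d}$. Fix one of these sets.

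Reveal the first $\lfloor p/2\rfloor$ sites one at a time. Keep a site if it lies in $U$ and outside $x_j+2V$ for all sites $x_j$ kept before, and stop once $N=\lfloor cph^d\rfloor$ sites are kept. The excluded volume is $O(Nh^{D-d})=o(h^d)$, so each trial succeeds with conditional probability $\gtrsim h^d$. For small $c$, Chernoff's bound shows that $N$ sites are kept, except with probability $\exp(-c'ph^d)$. The corresponding sets $x_j+v+V$ are disjoint subsets of $I$.

Now reveal the remaining sites, and count a success whenever a site falls into one of these sets which has not yet been hit. Until $M\le N/2$ successes have occurred, each trial succeeds with conditional probability $\gtrsim Nh^{D-d}\simeq ph^D$. Since $p^2h^D=A^D\log p$, for large $A$ there are $M$ successes, except with probability $p^{-cA^D}$. They give $M$ disjoint pairs in $U\times(v+V)$. A union bound over the family completes the proof. ∎

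## References

Bachoc, F. (2014). Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. *J. Multivariate Anal.* 125.

Berger, M., Hermann, P. and Holzmann, H. (2023). From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Berger, M. and Holzmann, H. (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

Caponera, A., Fageot, J., Simeoni, M. and Panaretos, V. M. (2022). Functional estimation of anisotropic covariance and autocovariance operators on the sphere. *Electron. J. Stat.* 16.

Diggle, P. and Lophaven, S. (2006). Bayesian geostatistical design. *Scand. J. Statist.* 33.

Harbrecht, H., Herrmann, L., Kirchner, K. and Schwab, C. (2021). Multilevel approximation of Gaussian random fields: Covariance compression, estimation and spatial prediction. arXiv:2103.04424.

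Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

Mohammadi, N. and Panaretos, V. M. (2024). Functional data analysis with rough sample paths? *J. Nonparametr. Stat.* 36.

Sampson, P. D. and Guttorp, P. (1992). Nonparametric estimation of nonstationary spatial covariance structure. *J. Amer. Statist. Assoc.* 87.

Terada, Y. and Yara, A. (2026). A theory of nonparametric covariance function estimation for discretely observed data. arXiv:2603.23302.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Vaidyanathan, P. P. and Pal, P. (2011). Sparse sensing with co-prime samplers and arrays. *IEEE Trans. Signal Process.* 59.

Wang, J., Wong, R. K. W. and Zhang, X. (2022). Low-rank covariance function estimation for multidimensional functional data. *J. Amer. Statist. Assoc.* 117.

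Warrick, A. W. and Myers, D. E. (1987). Optimization of sampling locations for variogram calculations. *Water Resour. Res.* 23.

Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

Whitney, H. (1957). On functions with bounded $n$th differences. *J. Math. Pures Appl.* 36.

Zhu, Z. and Stein, M. L. (2005). Spatial sampling design for parameter estimation of the covariance function. *J. Statist. Plann. Inference* 134.
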